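\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\lam}{\lambda}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_{*}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title[Embedding dimension of Bernoulli products]{TV over Bernoulli products: the optimal embedding dimension}
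\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many real coordinates must be assigned to an $n$-fold Bernoulli product measure so that the total variation distance (TV) between any two such measures is comparable to the $\ell_1$ distance between their coordinates. For parameters at most $1/(2n)$, the $n$ singleton masses are known to suffice. We show that for unrestricted parameters the answer is $\Theta(n\log n)$. More generally, for parameters at most $\lam/n$ and any distortion $D$ above an absolute constant, it is
\[
n\left(1+\frac{\log(1+\lam)}{\log D}\right),
\]
up to absolute constants. The embedding is given by an efficient randomized construction, and the lower bound holds for every target norm. Both results extend to products over arbitrary finite alphabets.
\end{abstract}

\maketitle

\section{Introduction}

For $\pvec\in[0,1]^n$, let $\Ber(\pvec):=\Ber(p_1)\otimes\cdots\otimes\Ber(p_n)$. The distance
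\[
\TV(\Ber(\pvec),\Ber(\qvec))=\frac12\sum_{x\in\{0,1\}^n}\big|\Ber(\pvec)(x)-\Ber(\qvec)(x)\big|
\]
is an $\ell_1$ distance in dimension $2^n$. Its exact evaluation is $\#\mathrm P$-hard \cite{BGM23}, although it can be approximated efficiently \cite{FGJW23,ABG26}. The search for elementary expressions that match it up to constants was taken up in \cite{Kon25}. Avital, Kontorovich and Salafatinos \cite[Theorem 1.2]{AKS26} found one in the \emph{small regime} $\pvec,\qvec\in[0,1/(2n)]^n$:
\begin{equation}\label{eq:AKS}
\tfrac12\norm{\Phi(\pvec)-\Phi(\qvec)}_1\le\TV(\Ber(\pvec),\Ber(\qvec))\le2\norm{\Phi(\pvec)-\Phi(\qvec)}_1,
\end{equation}
where $\Phi_i(\pvec):=p_i\prod_{j\ne i}(1-p_j)$ is the mass of the $i$th singleton. Smirnov \cite{Smi26} and Avital, Kontorovich, Vershynin and Zou \cite{AKVZ26} have since given constant-factor formulas valid for all parameters.

One feature of \eqref{eq:AKS} is absent from these later formulas. They are built from ratios such as $(p_i-q_i)/(p_i+q_i)$, which involve both measures. In \eqref{eq:AKS}, each measure is described \emph{separately} by $n$ numbers, and the descriptions are then compared in $\ell_1$. This suggests the question studied here: \emph{how many numbers does such a description need outside the small regime?}

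General results on dimension reduction do not settle this. Some $N$-point subsets of $\ell_1$ require dimension $N^{\Omega(1/D^2)}$ at distortion $D$ \cite{BC05}. Subspaces of $L_1$ embed with a constant-factor increase in dimension \cite{RR26}, but the Bernoulli products span a space of dimension $2^n$. The embeddings of \cite{GK09,BG14} for sets of low intrinsic dimension preserve either a bounded range of distances or a fractional power of the metric, whereas we want all distances, however small. We know of no earlier determination of the optimal dimension outside the small regime.

\medskip\noindent\textbf{Main results.}
A map $F$ from a family of probability measures to a normed space is an \emph{embedding with distortion $D$} if, after rescaling,
\begin{equation}\label{eq:distortion}
\TV(P,Q)\le\norm{F(P)-F(Q)}\le D\,\TV(P,Q)
\end{equation}
for all $P,Q$ in the family. For $0<\lam\le n$, let $m_D(n,\lam)$ be the least $m$ such that $\{\Ber(\pvec):\pvec\in[0,\lam/n]^n\}$ embeds in $\ell_1^m$ with distortion $D$.

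\begin{theorem}[Bernoulli products: the optimal dimension]\label{thm:main}
There is a universal constant $D_0\ge2$ such that for all $n\ge1$, $0<\lam\le n$ and $D\ge D_0$,
\[
m_D(n,\lam)\ \asymp\ n\left(1+\frac{\log(1+\lam)}{\log D}\right).
\]
In particular, there is a map $F:[0,1]^n\to\R^m$ with $m\lesssim n\log(n+1)$ such that
\[
\TV(\Ber(\pvec),\Ber(\qvec))\asymp\norm{F(\pvec)-F(\qvec)}_1\qquad\text{for all }\pvec,\qvec\in[0,1]^n,
\]
and this order of $m$ is best possible.
\end{theorem}

Thus $O(n)$ coordinates give bounded distortion on a cube $[0,\lam/n]^n$ if and only if $\lam=O(1)$, which is the small regime up to a constant. On the whole cube, with $Kn$ coordinates for a large fixed $K$, the best distortion is $n^{\Theta(1/K)}$.

We prove both halves for arbitrary finite alphabets. Consider products $P=P_1\otimes\cdots\otimes P_n$ on $\{0,1,\dots,k\}^n$, which have $d:=nk$ free parameters. For $0<\lam\le n$, let
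\[
\cP_\lam:=\Big\{P:\sum_{i=1}^n\sum_{a=1}^kP_i(a)\le\lam\Big\},\qquad
\cQ_\lam:=\Big\{P:\max_{i,\;a\ge1}P_i(a)\le\frac\lam d\Big\}.
\]
Then $\cQ_\lam\subseteq\cP_\lam$, and $\cP_n$ consists of all products. For $k=1$, the family $\cQ_\lam$ is that of Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound: any norm]\label{thm:lower}
If $\cQ_\lam$ embeds in an $m$-dimensional normed space with distortion $D\ge2$, then
\[
m\gtrsim d\left(1+\frac{\log(1+\lam)}{\log D}\right).
\]
\end{theorem}

\begin{theorem}[Upper bound: $\ell_1$]\label{thm:upper}
There is a universal $D_0\ge2$ such that for every $D\ge D_0$, the family $\cP_\lam$ embeds in $\ell_1^m$ with distortion $D$, where
\[
m\lesssim d\left(1+\frac{\log(1+\lam)}{\log D}\right).
\]
An explicit random map is such an embedding with probability at least $1/2$. It can be evaluated with $O(md)$ arithmetic operations and $O(m)$ sines and cosines.
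\end{theorem}

At constant distortion, the family of all products therefore needs $\Theta(nk\log(n+1))$ coordinates. The logarithm does not depend on the alphabet. The coordinates in \eqref{eq:AKS} are probabilities of disjoint events, and ours are not. The Appendix shows that this change is necessary: on $[0,1]^n$, one would need exponentially many disjoint events. We do not optimize $D_0$, and we do not know whether dimension $O_\varepsilon(n\log n)$ is possible at distortion $1+\varepsilon$.

The main work is in Theorem~\ref{thm:upper}. Starting from the formula of \cite{AKVZ26}, we write each parameter in unary on a geometric scale. This turns TV into the truncation of a single norm, the same for all pairs. A sparse random matrix with columns of very different densities carries this norm into $\ell_1$, and winding each coordinate around a circle performs the truncation. Two of the devices are borrowed. The use of expanders for sparse vectors in $\ell_1$ is due to Berinde et al.\ \cite{BGIKS08}. Truncation by periodic functions appears in \cite{MN04,RR07,BG14}.

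\section{Definitions and notation}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Logarithms without a base are natural, $[n]:=\{1,\dots,n\}$, and $0/0:=0$. Put
\[
\Gamma:=[n]\times\{0,\dots,k\},\qquad\Gamma_+:=[n]\times[k],
\]
so that $|\Gamma_+|=d$ and $|\Gamma|\le2d$. For products $P,Q$ and $s=(i,a)\in\Gamma$, write $p_s:=P_i(a)$ and $q_s:=Q_i(a)$. The parameter vectors are $\pvec:=(p_s)_{s\in\Gamma_+}$ and $\qvec:=(q_s)_{s\in\Gamma_+}$. Subadditivity of TV over products gives
\begin{equation}\label{eq:l1upper}
\TV(P,Q)\le\norm{\pvec-\qvec}_1.
\end{equation}

\begin{definition}[Mixed distance]
For products $P,Q$, let
\[
\rho(P,Q):=\min_{I\subseteq\Gamma}\Bigg\{\sum_{s\in I}|p_s-q_s|+\bigg(\sum_{s\in\Gamma\setminus I}\frac{(p_s-q_s)^2}{p_s+q_s}\bigg)^{1/2}\Bigg\}.
\]
\end{definition}

We use two standard tools. The \emph{volume bound} says that an $\eta$-separated subset of a ball of radius $r$ in an $N$-dimensional normed space has at most $(1+2r/\eta)^N$ points. Consequently every subset of the ball contains an $\eta$-net of itself of at most this size. \emph{McDiarmid's inequality} \cite{McD89} concerns a function of independent variables which changes by at most $a_e$ when the $e$th variable is changed. It says that a deviation from the mean by $u$ in a given direction has probability at most $\exp(-2u^2/\sum_ea_e^2)$.

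\section{Proof of Theorem \ref{thm:lower}}

We first put the formula of \cite{AKVZ26} in the form needed for both theorems.

\begin{lemma}[{\cite[Theorem 1.1]{AKVZ26}}]\label{lem:AKVZ}
Let $X_i\sim(P_i+Q_i)/2$ be independent, and put
\[
U_i:=\frac{P_i(X_i)-Q_i(X_i)}{P_i(X_i)+Q_i(X_i)},\qquad
\sigma:=\E\Big(\sum_{i=1}^nU_i^2\Big)^{1/2}.
\]
Then $\TV(P,Q)\asymp\min\{1,\sigma\}$.
\end{lemma}

The next lemma is an estimate of a classical type \cite{JS89}; for identical factors it appears in \cite[Lemma 3.5]{AKVZ26}. We include the short proof.

\begin{lemma}\label{lem:rho}
For all products $P,Q$, we have $\TV(P,Q)\asymp\min\{1,\rho(P,Q)\}$.
\end{lemma}

\begin{proof}
We show that $\sigma\asymp\rho$, and may assume $P\ne Q$. For $I\subseteq\Gamma$, put $U_i':=U_i\onevec\{(i,X_i)\in I\}$ and $U_i'':=U_i-U_i'$. Then
\begin{equation}\label{eq:Usplit}
\sum_i\E|U_i'|=\frac12\sum_{s\in I}|p_s-q_s|,\qquad
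\sum_i\E(U_i'')^2=\frac12\sum_{s\notin I}\frac{(p_s-q_s)^2}{p_s+q_s}.
\end{equation}
The triangle inequality and Jensen's inequality give $\sigma\le\rho$.

For the converse, take $t:=2\sigma$ and $I:=\{s:|p_s-q_s|>t(p_s+q_s)\}$, so that $U_i'=U_i\onevec\{|U_i|>t\}$. By Markov's inequality, all the $U_j'$ vanish with probability at least $1/2$. By independence,
\[
\sigma\ge\sum_i\E\big[|U_i'|\,\onevec\{U_j'=0\text{ for all }j\ne i\}\big]\ge\frac12\sum_i\E|U_i'|.
\]
Also, since $\sqrt x\ge1-e^{-x}$ on $[0,\infty)$ and $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\frac12=\frac\sigma t\ge1-\prod_i\E e^{-(U_i''/t)^2}\ge1-\exp\Big(-\frac1{2t^2}\sum_i\E(U_i'')^2\Big).
\]
Hence $\sum_i\E(U_i'')^2\le2t^2\log2$. Substituting both bounds into \eqref{eq:Usplit} gives $\rho\le8\sigma$.
\end{proof}

If $\lam\ge1$ and $P,Q\in\cP_\lam$, then Cauchy--Schwarz on $\Gamma_+\setminus I$ gives $\norm{\pvec-\qvec}_1\le\sqrt{2\lam}\,\rho(P,Q)$. Therefore
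\begin{equation}\label{eq:l1lower}
\TV(P,Q)\gtrsim\min\Big\{1,\frac{\norm{\pvec-\qvec}_1}{\sqrt\lam}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $F$ satisfy \eqref{eq:distortion} on $\cQ_\lam$. By \eqref{eq:l1upper}, it is a continuous injection of the cube $[0,\lam/d]^d$ into $\R^m$. Invariance of domain gives $m\ge d$. This proves the theorem for $\lam\le(2e)^4$.

Suppose $\lam>(2e)^4$, and take a maximal $\sqrt\lam$-separated subset of the cube in the $\ell_1$ norm. The $\ell_1$ balls of radius $\sqrt\lam$ about its points cover the cube, and each has volume $(2\sqrt\lam)^d/d!$. The subset therefore has at least
\[
\frac{(\lam/d)^d\,d!}{(2\sqrt\lam)^d}\ge\Big(\frac{\sqrt\lam}{2e}\Big)^d\ge\lam^{d/4}
\]
points. By \eqref{eq:l1lower}, their images under $F$ are $c$-separated for a universal $c>0$. Since $\TV\le1$, the images lie in a ball of radius $D$. The volume bound gives $(1+2D/c)^m\ge\lam^{d/4}$, and so $m\gtrsim d\log(1+\lam)/\log D$. Together with $m\ge d$, this is the claim.
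\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Fix an integer $B\ge2$ and put
\[
H:=1+\log_B(1+\lam).
\]
We construct an embedding of $\cP_\lam$ with distortion $O(B)$ and dimension $O(dH)$. No constant in this section depends on $B$.

Let $L\ge0$ be the least integer with $B^L\ge d$. For the \emph{levels} $j=0,\dots,L$, define
\[
b_j:=\min\{B^j/d,\,1\},\qquad J_0:=[0,b_0],\qquad J_j:=[b_{j-1},b_j]\quad(j\ge1).
\]
The intervals $J_j$ tile $[0,1]$, the numbers $db_j$ are distinct positive integers, and
\begin{equation}\label{eq:levels}
b_0+\dots+b_j\le3b_j,\qquad b_j\le Bb_{j-1}\quad(j\ge1).
\end{equation}
Let $\Lambda:=\Gamma\times\{0,\dots,L\}$. An element $\nu=(s,j)$ of $\Lambda$ has weight $b_\nu:=b_j$, and a set $I\subseteq\Lambda$ has weight $b(I):=\sum_{\nu\in I}b_\nu$. On $\R^\Lambda$, define the norms
\[
|y|_1:=\sum_\nu b_\nu|y_\nu|,\qquad
|z|_2:=\Big(\sum_\nu b_\nu z_\nu^2\Big)^{1/2},\qquad
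\tn w:=\min_{w=y+z}\big(|y|_1+|z|_2\big).
\]
In the minimum, $y$ and $z$ may be taken to vanish wherever $w$ does. Finally, encode a product $P$ by the vector $V(P)\in[0,1]^\Lambda$ with entries
\[
V_{s,j}(P):=\frac{\operatorname{length}(J_j\cap[0,p_s])}{b_j}.
\]

\begin{lemma}[One norm for all pairs]\label{lem:norm}
For all products $P,Q$, the vector $w:=V(P)-V(Q)$ satisfies $\norm w_\infty\le1$ and
\[
\tfrac12\tn w\le\rho(P,Q)\le5\sqrt B\,\tn w.
\]
\end{lemma}

\begin{proof}
The bound on $\norm w_\infty$ is clear. Fix $s$, and let $J_j'$ be the part of $J_j$ between $p_s$ and $q_s$. Its length is $b_j|w_{s,j}|$, so
\begin{equation}\label{eq:unary}
\sum_jb_j|w_{s,j}|=|p_s-q_s|.
\end{equation}
Since $x\le b_j$ on $J_j$, we have $\sqrt{b_j}\,|w_{s,j}|\le\int_{J_j'}x^{-1/2}\,dx$. Hence
\[
\sum_jb_jw_{s,j}^2\le\Big(\sum_j\sqrt{b_j}\,|w_{s,j}|\Big)^2\le4(\sqrt{p_s}-\sqrt{q_s})^2\le4\,\frac{(p_s-q_s)^2}{p_s+q_s}.
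\]
Given $I\subseteq\Gamma$, place the entries of $w$ with $s\in I$ in $y$ and the others in $z$. The last two displays show that $\tn w\le2\rho$.

Conversely, let $w=y+z$, and put $Y_s:=\sum_jb_j|y_{s,j}|$ and $Z_s:=(\sum_jb_jz_{s,j}^2)^{1/2}$. Let $j(s)$ be the least $j$ with $b_j\ge\max\{p_s,q_s\}$. Then $w_{s,j}=0$ for $j>j(s)$, so \eqref{eq:unary} and Cauchy--Schwarz give
\begin{equation}\label{eq:YZ}
|p_s-q_s|\le Y_s+Z_s\sqrt{b_0+\dots+b_{j(s)}}.
\end{equation}
Let $I$ consist of those $s$ for which $j(s)=0$ or $|p_s-q_s|\le2Y_s$. Since $b_0=1/d$ and $|\Gamma|\le2d$,
\[
\sum_{s\in I}|p_s-q_s|\le2\sum_sY_s+\frac1{\sqrt d}\sum_sZ_s\le2|y|_1+\sqrt2\,|z|_2.
\]
If $s\notin I$, then $b_{j(s)}\le Bb_{j(s)-1}\le B(p_s+q_s)$. In this case \eqref{eq:levels} and \eqref{eq:YZ} give $(p_s-q_s)^2\le12B(p_s+q_s)Z_s^2$. Therefore
\[
\rho\le2|y|_1+(\sqrt2+\sqrt{12B})|z|_2\le5\sqrt B\,(|y|_1+|z|_2).\qedhere
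\]
\end{proof}

The set $\Lambda$ can be much larger than $dH$, but each pair in $\cP_\lam$ uses only a small part of it.

\begin{lemma}[Few supports]\label{lem:supports}
There are a multiple $N$ of $d$ with $N\asymp dH$ and a family $\cS$ of at most $2^N$ subsets of $\Lambda$, each of size at most $N$, such that for all $P,Q\in\cP_\lam$, the vector $V(P)-V(Q)$ is supported in a member of $\cS$.
\end{lemma}

\begin{proof}
For $s\in\Gamma_+$, only the levels $j\le j(s)$ are used, and $j(s)\le1+\log_B(1+d(p_s+q_s))$. The average of $d(p_s+q_s)$ over $\Gamma_+$ is at most $2\lam$. By Jensen's inequality,
\[
\sum_{s\in\Gamma_+}(j(s)+1)\le2d+d\log_B(1+2\lam)\lesssim dH.
\]
For $s=(i,0)$, only the levels with $b_j>\min\{p_s,q_s\}$ are used. If this minimum is at least $1/2$, there are at most two such levels. The minimum is below $1/2$ for at most $4\lam$ indices $i$, because $\sum_i(2-P_i(0)-Q_i(0))\le2\lam$. The elements $s=(i,0)$ thus account for at most $2n+4\lam(2+\log_Bd)$ levels in total. This is $O(dH)$, since $\lam\le d$ and
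\[
\lam\log d=\lam\log\lam+\lam\log(d/\lam)\le d\log(1+\lam)+d.
\]

So the support lies in a set of size at most some integer $N_1\asymp dH$, made of an initial segment of levels for each $s\in\Gamma_+$ and a final segment for each other $s$. Let $\cS$ be the family of all such sets. A member is determined by the lengths of its segments, so $|\cS|\le\binom{N_1+|\Gamma|}{|\Gamma|}\le2^{N_1+2d}$. Take $N$ to be the least multiple of $d$ that is at least $N_1+2d$.
\end{proof}

Let $W$ be the set of all vectors in $\R^\Lambda$ supported in some member of $\cS$. Put $R:=KN$, where $K\ge8$ is a universal integer, taken large enough for the finitely many estimates below.

We now define a random linear map $A:\R^\Lambda\to\R^R$. Each $\nu\in\Lambda$ emits $Rb_\nu$ \emph{edges}; this number is an integer. An edge $e$ with source $\nu(e)$ receives a uniform row $r_e\in[R]$ and a uniform sign $\varepsilon_e$, all independently. Set
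\[
(Aw)_r:=\sum_{e:\,r_e=r}\varepsilon_e\,w_{\nu(e)}.
\]
For a function $f$ on $\R$ and $x\in\R^R$, write $\avg f(x):=\frac1R\sum_rf(x_r)$. We will use
\[
\varphi(x):=\operatorname{dist}(x,2\mathbb Z),\qquad\psi(x):=\min\{1,|x|\}.
\]
Both functions are even, subadditive and $1$-Lipschitz. Moreover $\varphi\le\psi$, and $\varphi(x)=|x|$ on $[-1,1]$.

\begin{lemma}[Upper estimate]\label{lem:upper}
With probability at least $0.9$,
\begin{equation}\label{eq:upper}
\avg|Aw|\le4\tn w\qquad\text{for all }w\in W.
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality gives $\avg|Ay|\le|y|_1$ for every $y$. Next, fix $z$ with $|z|_2=1$. Then $\E(Az)_r^2=1$, so $\E\avg|Az|\le1$. Changing $(r_e,\varepsilon_e)$ changes $\avg|Az|$ by at most $2|z_{\nu(e)}|/R$, and
\begin{equation}\label{eq:mcd}
\sum_e\Big(\frac{2z_{\nu(e)}}R\Big)^2=\frac{4|z|_2^2}R.
\end{equation}
By McDiarmid's inequality, $\avg|Az|\le2$ except with probability $e^{-R/2}$.

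For each $S\in\cS$, apply this to a $\frac12$-net of size at most $5^N$ in the unit sphere of $(\R^S,|\cdot|_2)$. The total failure probability is at most $10^Ne^{-R/2}\le0.1$. The norm of an operator is at most twice its maximum on such a net, so $\avg|Az|\le4|z|_2$ for all $z\in W$. Now apply the two estimates to an optimal decomposition $w=y+z$.
\end{proof}

For the lower estimate we treat concentrated and spread vectors separately. Fix the constants
\[
\alpha:=(4\sqrt e)^{-8},\qquad T:=\frac6\alpha,\qquad\delta:=\frac1{20},\qquad c_1:=\frac{1-e^{-\delta^2/(3T^2)}}{12}.
\]
The next lemma adapts the expander argument of \cite{BGIKS08} to unequal degrees and to the periodic function $\varphi$.

\begin{lemma}[Concentrated vectors]\label{lem:sparse}
With probability at least $0.9$, every $y\in\R^\Lambda$ with $\norm y_\infty\le1$ and $b(\operatorname{supp}y)\le\alpha$ satisfies
\begin{equation}\label{eq:sparse}
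\avg\varphi(Ay)\ge\tfrac12|y|_1.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, with the stated probability, the edges of every $I\subseteq\Lambda$ with $b(I)\le\alpha$ occupy at least $\frac34Rb(I)$ distinct rows.

Fix a nonempty such $I$. It has $h:=Rb(I)$ edges, where $8\le h\le\alpha R$. Reveal their rows one at a time. Each edge lands in an occupied row with conditional probability at most $x:=h/R$. So $I$ fails with probability at most $2^hx^{h/4}$.

To count the sets with $h$ edges, recall that the $db_j$ are distinct positive integers. Since $x\le1/2$,
\[
\sum_{I'\subseteq\Lambda}x^{db(I')}=\prod_\nu\big(1+x^{db_\nu}\big)\le\exp\big(|\Gamma|(x+x^2+\cdots)\big)\le e^{4dx}.
\]
A set with $h$ edges contributes $x^{dx}$ to the left side, and $dx=dh/R\le h/8$. The number of such sets is therefore at most $(e^4/x)^{dx}\le(e^4/x)^{h/8}$. The total failure probability is at most
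\[
\sum_{h\ge8}\big(2\sqrt e\,\alpha^{1/8}\big)^h=\sum_{h\ge8}2^{-h}<0.1.
\]

Assume that no set fails, and let $y$ be as in the statement. Let $\mu_r$ be the largest value of $|y_{\nu(e)}|$ over the edges in row $r$, with $\mu_r:=0$ for an empty row. The rows with $\mu_r>u$ are those occupied by the set $\{\nu:|y_\nu|>u\}$. Hence
\[
\sum_r\mu_r=\int_0^\infty\#\{r:\mu_r>u\}\,du\ge\frac34R\int_0^\infty b\big(\{\nu:|y_\nu|>u\}\big)\,du=\frac34R|y|_1.
\]
Since $\mu_r\le1$, we have $\varphi(\pm\mu_r)=\mu_r$. Separating a largest term of $(Ay)_r$ and using the Lipschitz property gives
\[
\varphi((Ay)_r)\ge2\mu_r-\sum_{e:\,r_e=r}|y_{\nu(e)}|.
\]
Averaging over $r$ yields $\avg\varphi(Ay)\ge\frac32|y|_1-|y|_1$.
\end{proof}

For $w\ne0$, let $w^\sharp$ keep the entries with $|w_\nu|>T\tn w$ and be zero elsewhere, and let $w^\flat:=w-w^\sharp$. Call $w$ \emph{spread} if $|w^\flat|_2\ge\delta\tn w$. This property is invariant under scaling.

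\begin{lemma}\label{lem:split}
For every $w\ne0$, we have $b(\operatorname{supp}w^\sharp)\le\alpha$ and $|w^\flat|_2^2\le6T\tn w^2$.
\end{lemma}

\begin{proof}
Assume $\tn w=1$, and write $w=y+z$ with $|y|_1+|z|_2=1$. For each $\nu$, one of $|y_\nu|$ and $|z_\nu|$ is at least $|w_\nu|/2$. By Markov's inequality, $b(\operatorname{supp}w^\sharp)\le2/T+4/T^2\le\alpha$. If $|w_\nu|\le T$, the same observation gives $w_\nu^2\le2T|y_\nu|+4z_\nu^2$. Summing with the weights $b_\nu$ gives $|w^\flat|_2^2\le2T+4\le6T$.
\end{proof}

\begin{lemma}[Spread vectors]\label{lem:spread}
With probability at least $0.8$, both \eqref{eq:upper} and the following hold:
\begin{equation}\label{eq:spread}
\avg\psi(Aw)\ge c_1\qquad\text{for all spread }w\in W\text{ with }\tn w=1.
\end{equation}
\end{lemma}

\begin{proof}
Fix a spread $w$ with $\tn w=1$, and put $z:=w^\flat$. Condition on the edges emitted by $\operatorname{supp}w^\sharp$. Then $Y:=(Aw^\sharp)_r$ is fixed, while $Z:=(Az)_r$ is symmetric and has its unconditional law. By subadditivity,
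\[
\E\psi(Y+Z)=\tfrac12\E\big[\psi(Y+Z)+\psi(Y-Z)\big]\ge\tfrac12\E\psi(2Z)\ge\tfrac14\E\big[1-\cos(Z/T)\big].
\]
We have $|z_\nu|\le T$, and $1-\cos x\ge x^2/3$ on $[-1,1]$. Therefore
\[
\E\cos(Z/T)=\prod_\nu\Big(1-\frac{1-\cos(z_\nu/T)}R\Big)^{Rb_\nu}\le e^{-|z|_2^2/(3T^2)}\le e^{-\delta^2/(3T^2)}.
\]
So the conditional mean of $\avg\psi(Aw)$ is at least $3c_1$. Apply McDiarmid's inequality to the remaining edges, using \eqref{eq:mcd} and Lemma~\ref{lem:split}. This gives
\[
\Prob\big[\avg\psi(Aw)<2c_1\big]\le\exp\Big(-\frac{c_1^2R}{12T}\Big).
\]

For each $S\in\cS$, choose a $(c_1/4)$-net, in the norm $\tn\cdot$, within the set of spread unit vectors supported in $S$. Together these nets have at most $2^N(1+8/c_1)^N$ points. For $K$ large, with probability at least $0.9$, every net point $w'$ satisfies $\avg\psi(Aw')\ge2c_1$.

Suppose that \eqref{eq:upper} also holds. If $w$ is a spread unit vector supported in $S$ and $w'$ is a nearest point of the net for $S$, then $w-w'\in W$. Hence
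\[
\avg\psi(Aw)\ge\avg\psi(Aw')-\avg|A(w-w')|\ge2c_1-c_1.\qedhere
\]
\end{proof}

Put $t_0:=c_1/8$ and $\kappa:=c_1t_0/4$.

\begin{theorem}[Lower estimate]\label{thm:matrix}
With probability at least $0.7$, the bound \eqref{eq:upper} holds and every $w\in W$ with $\norm w_\infty\le1$ has the following properties.
\begin{enumerate}
\item[(i)] If $\tn w\le t_0$, then $\avg\varphi(Aw)\ge\frac12c_1\tn w$.
\item[(ii)] If $\tn w>t_0$, then $|(Aw)_r|\ge\kappa$ for at least $\kappa R$ rows $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:upper}, \eqref{eq:sparse} and \eqref{eq:spread}, and let $t:=\tn w>0$.

For (i), suppose first that $w$ is not spread. Then $|w^\flat|_2<\delta t$, and so $|w^\sharp|_1\ge(1-\delta)t$. By Lemma~\ref{lem:split}, the bound \eqref{eq:sparse} applies to $w^\sharp$. Since $w^\flat\in W$,
\[
\avg\varphi(Aw)\ge\avg\varphi(Aw^\sharp)-\avg|Aw^\flat|\ge\frac{1-\delta}2\,t-4\delta t\ge\frac t4\ge\frac{c_1t}2.
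\]
Now suppose that $w$ is spread. By \eqref{eq:upper}, the fraction of rows with $|(Aw)_r|>1$ is at most $4t$. In every other row, $\varphi((Aw)_r)=|(Aw)_r|\ge t\,\psi((Aw)_r/t)$. Applying \eqref{eq:spread} to $w/t$ gives
\[
\avg\varphi(Aw)\ge t(c_1-4t)\ge\frac{c_1t}2.
\]

For (ii), apply (i) to $w':=(t_0/t)w$ to get $\avg\psi(Aw')\ge2\kappa$. As $\psi\le1$, at least $\kappa R$ rows satisfy $|(Aw')_r|\ge\kappa$. Finally, $|(Aw)_r|\ge|(Aw')_r|$ in every row.
\end{proof}

It remains to wind the rows around circles. A fixed frequency handles nearby pairs, by (i). A second, random frequency separates the distant pairs, by (ii).

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $A$ as in Theorem~\ref{thm:matrix} and put $G(P):=AV(P)$. The curve $\gamma(x):=(\cos\pi x,\sin\pi x)$ satisfies
\[
2\varphi(x-x')\le\norm{\gamma(x)-\gamma(x')}_1\le5\varphi(x-x').
\]
Let $\tau_1,\dots,\tau_R$ be independent and uniform on $[0,1]$, and define
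\[
F(P):=\frac1R\Big(\gamma\big(G_r(P)\big),\ \gamma\big(\tau_rG_r(P)\big)\Big)_{r\in[R]}\in\R^{4R}.
\]
For $P,Q\in\cP_\lam$, write $w:=V(P)-V(Q)$. By Lemmas~\ref{lem:norm} and \ref{lem:supports}, we have $w\in W$ and $\norm w_\infty\le1$.

\emph{Upper bound.} For every choice of the $\tau_r$, the bound \eqref{eq:upper} and Lemmas~\ref{lem:rho} and \ref{lem:norm} give
\begin{equation}\label{eq:Flip}
\norm{F(P)-F(Q)}_1\le10\avg\psi(Aw)\le10\min\{1,4\tn w\}\le C_1\TV(P,Q),
\end{equation}
with $C_1\ge1$ universal.

\emph{Nearby pairs.} If $\tn w\le t_0$, then Theorem~\ref{thm:matrix}(i) and the same two lemmas give
\begin{equation}\label{eq:near}
\norm{F(P)-F(Q)}_1\ge c_1\tn w\gtrsim\frac{\TV(P,Q)}{\sqrt B}.
\end{equation}

\emph{Distant pairs.} Fix a pair with $\tn w>t_0$, and put $\xi:=\kappa/(12B)$. Call a row \emph{long} if $\ell:=|(Aw)_r|\ge\kappa$. The set $\{x\in[0,\ell]:\varphi(x)\le\xi\}$ has length at most $\xi(\ell+2)$. For a long row, therefore,
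\[
\Prob\big[\varphi(\tau_r(Aw)_r)\le\xi\big]\le\xi\Big(1+\frac2\ell\Big)\le\frac{3\xi}\kappa=\frac1{4B}.
\]
These events are independent, and by Theorem~\ref{thm:matrix}(ii) the number $R'$ of long rows is at least $\kappa R$. The probability that at least half of the events occur is at most $2^{R'}(4B)^{-R'/2}\le B^{-\kappa R/2}$. If fewer occur, then
\begin{equation}\label{eq:farnet}
\norm{F(P)-F(Q)}_1\ge\frac2R\cdot\frac{\kappa R}2\cdot\xi=\frac{\kappa^2}{12B}.
\end{equation}

View the distant pairs as points $(\pvec,\qvec)$ in the ball of radius $2\lam$ of $\ell_1^{2d}$. Choose among them a $\theta$-net, where $\theta:=\kappa^2/(24C_1B)$. It has at most $(1+4\lam/\theta)^{2d}$ points, and the logarithm of this number is $O(dH\log B)$. Since $R=KN\asymp KdH$, for $K$ large \eqref{eq:farnet} holds on the whole net with probability at least $0.9$. By \eqref{eq:Flip} and \eqref{eq:l1upper}, every distant pair then satisfies
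\begin{equation}\label{eq:far}
\norm{F(P)-F(Q)}_1\ge\frac{\kappa^2}{12B}-C_1\theta=\frac{\kappa^2}{24B}\ge\frac{\kappa^2}{24B}\TV(P,Q).
\end{equation}

By \eqref{eq:Flip}, \eqref{eq:near} and \eqref{eq:far}, with probability at least $0.7\cdot0.9>1/2$ the map $F$ has distortion at most $C_2B$, where $C_2\ge1$ is universal. Its dimension is $4R\lesssim dH$. Set $D_0:=4C_2^2$, and for $D\ge D_0$ take $B:=\lfloor D/C_2\rfloor$. Then $B\ge\sqrt D\ge2$, so $H\le1+2\log(1+\lam)/\log D$, as required. Finally, by \eqref{eq:levels} there are $Rb(\Lambda)\le6Rd$ edges, and every $\nu\in\Lambda$ emits at least one. This gives the stated cost of evaluating $F$.
\end{proof}

Since $\cQ_\lam\subseteq\cP_\lam$, Theorem~\ref{thm:main} is the case $k=1$ of Theorems~\ref{thm:lower} and \ref{thm:upper}.

\appendix

\section{A lower bound for event probabilities}

The map $\Phi$ in \eqref{eq:AKS} lists the probabilities of $n$ disjoint events. Adding the complement of their union changes $\ell_1$ distances by a factor of at most $2$, and turns $\Phi(\pvec)$ into the output law of a Markov kernel with $n+1$ outputs. We show that no construction of this kind comes close to Theorem~\ref{thm:main} for large $\lam$. The argument is of the type used for estimation under communication constraints; see \cite{BHO20}.

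\begin{theorem}\label{thm:kernel}
Let $1\le\lam\le n$, and let $M$ be a Markov kernel from $\{0,1\}^n$ to $[m]$ such that
\[
\TV(\Ber(\pvec)M,\Ber(\qvec)M)\ge\frac1D\TV(\Ber(\pvec),\Ber(\qvec))
\]
for all $\pvec,\qvec\in[0,\lam/n]^n$. Then
\[
\log m\gtrsim\frac\lam{D^2}\log\frac{2n}\lam.
\]
\end{theorem}

\begin{lemma}[\cite{OW05}]\label{lem:OW}
For $0<a\le1/2$ and $x\in[0,1]$, the relative entropy of $\Ber(x)$ with respect to $\Ber(a)$ satisfies
\[
\kl(x\,\|\,a)\ge\frac{\log((1-a)/a)}{1-2a}\,(x-a)^2,
\]
where the coefficient is read as $2$ when $a=1/2$.
\end{lemma}

This coefficient is at least $\log(1/a)$. Indeed, $\log(1-a)+2a\log(1/a)$ is concave and vanishes at $0$ and $1/2$.

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Let $a:=\lam/(2n)$ and $X\sim\Ber(a\onevec)$. Let $Y$ be the output of $M$ on input $X$, and put $\zeta:=\E[X\mid Y]-a\onevec$. For $v\in\{-1,1\}^n$, the derivative at $\varepsilon=0$ of the mass that $\Ber(a\onevec+\varepsilon v)M$ gives to $y$ is
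\[
\frac{\E\big[\onevec\{Y=y\}\langle v,X-a\onevec\rangle\big]}{a(1-a)}=\frac{\E\big[\onevec\{Y=y\}\langle v,\zeta\rangle\big]}{a(1-a)}.
\]
Sum the absolute values over $y$. By the hypothesis and \eqref{eq:l1lower},
\[
\frac{\E|\langle v,\zeta\rangle|}{2a(1-a)}\gtrsim\frac n{D\sqrt\lam}.
\]
Averaging over $v$ and applying Cauchy--Schwarz gives $\E\norm\zeta_2^2\gtrsim\lam/D^2$. The $X_i$ are independent, so the mutual information satisfies $I(X;Y)\ge\sum_iI(X_i;Y)$. By Lemma~\ref{lem:OW},
\[
\log m\ge I(X;Y)\ge\sum_{i=1}^n\E\kl(a+\zeta_i\,\|\,a)\ge\log\frac1a\cdot\E\norm\zeta_2^2\gtrsim\frac\lam{D^2}\log\frac{2n}\lam.\qedhere
\]
\end{proof}

\end{document}
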